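\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\hJ}{\widehat{J}}
\newcommand{\tJ}{\widetilde{J}}
\newcommand{\Sph}{\mathrm{S}^{2}}
\newcommand{\SO}{\mathrm{SO}(3)}

\title{\LARGE\bf Tracking on the Two-Sphere with a Misidentified Inertia:
An Exact Criterion for Almost Global Avoidance of the Antipode}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The pointing controller of Ramp and Papadopoulos uses an error vector that keeps its full strength near the antipode of the target, where the control is undefined. We determine when an error in the inertia estimate $\hJ$ drives the body into this singularity. Almost every solution avoids it if and only if the quadratic form of $J^{-1}\hJ$ is nonnegative on the plane normal to the pointing axis. The criterion is independent of the gains. For slender bodies it can fail with arbitrarily small relative inertia errors, and a body released at rest can then reach the antipode in finite time. If the pointing axis is principal for both tensors, the same criterion is necessary and sufficient for almost global tracking at high gain $\gamma$, with a uniform exponential transient and an $O(1/\gamma)$ residual error. Such tracking holds for every axis if $J\hJ+\hJ J$ is positive definite. Finally, for one physical pair of tensors and a nonprincipal axis, every bounded radial error vector with infinite slope at the antipode makes the antipode attracting in regulation, at every gain.
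\end{abstract}

\section{Introduction}
Vectored propellers, scanning sensors and rolling spacecraft must aim a body axis while controlling the rotation about it. A geometric controller for this pointing direction and angular velocity (PDAV) task was proposed in \cite{Ramp} and analyzed in \cite{Proof}. Following \cite{Lee}, it uses a square-root error function, so that the response does not slow down as the pointing error approaches $180^{\circ}$. As with the geodesic feedback of \cite{Bullo}, the error vector is discontinuous at the antipode. The controller also feeds back the derivative of this vector, which is unbounded there, multiplied by an estimate $\hJ$ of the inertia $J$. The analysis in \cite{Proof} assumes a ``fairly accurate'' estimate. We ask how accurate it must be.

The available results do not decide this. The proof in \cite{Proof} needs a bound on a matrix, denoted there by $\mathbf{A}_1$, which in general is bounded only away from the antipode. It also bounds the quadratic form of $J^{-1}\hJ$ below by $\lambda_J=\lambda_{min}(J^{-1}\hJ)$, a step that requires the symmetric part of this matrix when $J$ and $\hJ$ do not commute. The global study \cite{Global} concerns a smooth error function and an exact model. Hybrid feedback gives global exponential stability on spheres \cite{Casau}, and recent almost global designs include pointing constraints \cite{Sawant}, \cite{Santos}, but these are different control laws. The closest robustness result that we know is the quaternion sliding controller of \cite{Lopez}. Its gain must dominate the inertia error multiplied by the derivative of the error vector. For the error vector of \cite{Ramp}, no bounded gain does this.

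In this paper the singularity is analyzed directly. Proposition~1 gives a necessary and sufficient condition, valid for all gains, for almost every solution to avoid the antipode. Proposition~2 gives, at high gain and under either of two structural hypotheses, a convergence estimate whose constants are independent of the initial attitude and velocity. Together they settle the high-gain question completely when the pointing axis is principal for $J$ and $\hJ$. This covers the inertias used in \cite{Ramp} and \cite{Global}. Proposition~3 shows that for general axes a different radial error function cannot give both uniform convergence and tolerance of every inertia error. To our knowledge these results are new.

Several ideas are borrowed. The volume argument in Proposition~1 adapts Aizenman's argument for measure-preserving flows \cite{Aizenman}. The approach to a codimension-two discontinuity along limit directions is studied in \cite{Antali}. The Hurwitz condition in Proposition~3 is familiar from unit-vector control \cite{Baida}.

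\section{Kinetics and Error Dynamics}
\subsection{Model and control law}
The attitude $Q\in\SO$ and the body angular velocity $\omega$ obey
\begin{equation}
\dot Q=Q\omega^{\times},\qquad J\dot\omega=J\omega\times\omega-c\omega+\tau+u ,
\label{eq:model}
\end{equation}
where $\omega^{\times}v=\omega\times v$. Hats denote estimates and tildes denote errors, as in $\tJ=J-\hJ$. The matrices $J,\hJ$ are constant, symmetric and positive definite, $c,\widehat c$ are constants, and $\tau,\widehat\tau$ are bounded $C^1$ functions of $(t,Q)$. A tensor $J$ is \emph{physical} if $\frac12(\operatorname{tr}J)I-J$ is positive definite, i.e., if its principal moments satisfy the strict triangle inequalities. All our examples are physical.

The reference satisfies $\dot Q_d=Q_d\omega_d^{\times}$, with $\omega_d,\dot\omega_d$ continuous and bounded. The pointing axis is a body-fixed unit vector $e$. Let $q=Qe$ and $q_d=Q_de$, and let $\theta$ be the angle between them. The errors of \cite{Ramp} are
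\begin{gather*}
\Psi=2-2\cos\frac{\theta}{2},\qquad
e_q=\frac{Q^{T}(q_d\times q)}{2\cos(\theta/2)},\\
w=\omega-Q^{T}Q_d\omega_d .
\end{gather*}
For gains $\Lambda,\eta,\gamma>0$ put $y=-(\Lambda+\Psi)e_q/\eta$. The sliding variable of \cite{Ramp} is then $\eta(w-y)$, and the control law is
\begin{align}
u&=-\hJ(\widehat f+d)+\hJ\big(\dot y-\gamma(w-y)\big),\label{eq:u}\\
\widehat f&=\hJ^{-1}(\hJ\omega\times\omega-\widehat c\,\omega+\widehat\tau),\nonumber\\
d&=\omega\times Q^{T}Q_d\omega_d-Q^{T}Q_d\dot\omega_d .\nonumber
\end{align}
It is defined for $\theta<\pi$. A solution always means a maximal classical solution starting at $t=0$. It \emph{collides} if $\theta\to\pi$ in finite time, and no continuation past a collision is considered. Null sets refer to the product of Haar and Lebesgue measure. \emph{Regulation} is the case $\omega_d=0$, $\widetilde c=0$, $\widetilde\tau=0$.

\subsection{Error dynamics}
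Let $r=\pi-\theta$ be the distance from the antipode, and define
\[
p=Q^{T}q_d,\qquad x=e\times p=n\sin r,\qquad \nu=e\times n .
\]
Let $\varphi$ be the azimuth of the unit vector $n$ about $e$, and let $P=I-ee^{T}$. Subscripts $n,\nu,e$ denote components in this orthonormal frame. We have $y=\kappa(r)n$ with
\begin{equation}
\kappa(r)=\eta^{-1}\Big(\Lambda+2-2\sin\frac r2\Big)\cos\frac r2 .
\label{eq:kappa}
\end{equation}
In particular $\kappa(0)>0$. The kinematics, derived in the Appendix, are
\begin{gather}
\dot r=w_n,\qquad \dot\varphi=w_\nu\cot r-w_e,\label{eq:polar}\\
\dot x=Pw+O(r|w|),\qquad \dot y=\kappa'w_n\,n+\kappa\dot\varphi\,\nu .\label{eq:xy}
\end{gather}
With $N=J^{-1}\hJ$ and $L=N^{-1}$, the closed loop is
\begin{align}
L\dot w&=\dot y-\gamma(w-y)+g,\label{eq:w}\\
\hJ g&=\tJ\omega\times\omega+\tJ d-\widetilde c\,\omega+\widetilde\tau .\label{eq:g}
\end{align}
The unbounded term $\dot y$ is removed by the variable $z=Lw-y$:
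\begin{equation}
w=N(z+y),\qquad \dot z=-\gamma(w-y)+g .
\label{eq:z}
\end{equation}

Onward $k$ and $C$ denote positive constants that may change from line to line. Differential inequalities for Lipschitz functions hold for almost every $t$.

\textit{Lemma 1:} For all gains, $w$ is bounded on bounded time intervals, uniformly over bounded sets of initial states. Every solution either exists for all $t\ge0$ or collides. For all large $\gamma$,
\begin{equation}
|w(t)|\le C\big(1+|w(0)|\exp(-k\gamma t)\big),
\label{eq:wbound}
\end{equation}
with $k,C$ independent of $\gamma$ and of the initial state.

\textit{Proof:} Let $v=Nz=w-Ny$. Since $y$ and $\omega_d$ are bounded, so is $v-\omega$. Therefore
\[
v^{T}(\tJ\omega\times\omega)=(v-\omega)^{T}(\tJ\omega\times\omega)=O(1+|v|^2).
\]
Using \eqref{eq:g} and \eqref{eq:z},
\begin{align*}
\frac{d}{dt}\frac{v^{T}Jv}{2}&=-\gamma v^{T}\hJ\big(v+(N-I)y\big)+v^{T}\hJ g\\
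&\le-(k\gamma-C)|v|^2+C(1+\gamma).
\end{align*}
Both bounds follow by comparison. On a finite maximal interval $w$ is bounded and $r$ is Lipschitz. The solution leaves every compact subset of $\{r>0\}$, so $r\to0$. $\blacksquare$

\section{Collisions with the Antipode}
Let $M$ be the restriction of $PN$ to the plane $e^{\perp}$, and put
\[
m=\min\{v^{T}Nv:\ v\perp e,\ |v|=1\}.
\]
The eigenvalues of $N$ are positive, but $m$ can have either sign.

\textit{Proposition 1:} Let $\Lambda,\eta,\gamma>0$ be arbitrary.
\begin{enumerate}
\item[(i)] If $m\ge0$, the initial states that collide form a null set.
\item[(ii)] If $m<0$, all solutions from a nonempty open set of initial states collide, with $u$ bounded up to the collision.
\item[(iii)] In regulation, if $m<0$ and $\det M>0$, this open set can be chosen to contain states with $\omega=0$.
\end{enumerate}

If $e$ is a principal axis of $J$, then $M$ is a product of two positive definite matrices, and $\det M>0$ is automatic.

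\textit{Proof:} Constants may depend on the gains. We write $N_{n\nu}=n^{T}N\nu$, and similarly for other components.

\textit{Volume:} Assume $m\ge0$. We use the state $(Q,z)$, which has the same null sets as $(Q,\omega)$. Fix $T<\infty$ and a bounded open set $\mathcal B$ of initial states. By Lemma~1 their solutions stay in a bounded set $\mathcal K$ for $t\le T$.

The contribution of $\dot z$ to the divergence of the vector field is bounded on $\mathcal K$. The contribution of $\dot Q$ is the trace of the derivative of $\omega=N(z+y)+Q^{T}Q_d\omega_d$ with respect to body rotations, at fixed $t$ and $z$. Only $Ny$ is singular. By \eqref{eq:polar} and \eqref{eq:xy} it contributes
\[
\kappa'N_{nn}-\kappa N_{e\nu}+\kappa N_{\nu\nu}\cot r .
\]
The last term is nonnegative for $r\le\pi/2$, and $y$ is smooth for $r\ge\pi/2$. Hence the divergence is at least $-C$. By Liouville's formula, the flow maps for $t\le T$ have Jacobian at least $\exp(-CT)$ wherever they are defined.

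Let $T_*$ be the end of the interval of existence. Changing variables at each $t$ gives
\[
\int_{\mathcal B}\int_0^{\min(T,T_*)}\frac{dt}{r(t)}
\le\exp(CT)\int_0^{T}\Big(\int_{\mathcal K}\frac1r\Big)dt .
\]
The right side is finite, because Haar measure projects to a multiple of $\sin r\,dr\,d\varphi$. A solution colliding at $T_*\le T$ has $r(t)\le C(T_*-t)$, so its inner integral on the left diverges. Such initial states form a null set. A countable union over $\mathcal B$ and $T$ proves (i).

\textit{Trapping:} Assume $m<0$. Choose $\varphi_0$ at which $N_{\nu\nu}=m$, and set $\beta=\kappa(0)|m|/2$. For small $\delta\le\min(1,\beta/4)$ we have $\kappa N_{\nu\nu}-w_n\le-\beta$ on
\[
\mathcal U=\{0<r<\delta,\ |\varphi-\varphi_0|<\delta,\ |w|<\delta\}.
\]
The vector $F=N(\kappa'w_n n-\gamma(w-y)+g)$ is bounded on $\mathcal U$, independently of $\delta$. From $\dot w=\kappa\dot\varphi N\nu+F$, $\dot n=\dot\varphi\nu$ and $\dot\nu=-\dot\varphi n$,
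\begin{align}
\dot w_\nu&=(\kappa N_{\nu\nu}-w_n)\dot\varphi+F_\nu,\label{eq:wnu}\\
\dot w_n&=(\kappa N_{n\nu}+w_\nu)\dot\varphi+F_n .\label{eq:wn}
\end{align}
Thus, where $w_\nu\ne0$,
\[
\frac{d}{dt}|w_\nu|\le-\beta|w_\nu|\cot r+C_1 ,
\]
with $C_1>0$ independent of $\delta$. Take $K=8C_1/\beta$. Since $r\cot r\ge1/2$, at points of $\mathcal U$ with $|w_\nu|=Kr$ we get
\[
\frac{d}{dt}(|w_\nu|-Kr)\le-\frac{\beta K}{2}+C_1+K\delta<0 .
\]
So no solution leaves $\mathcal G=\mathcal U\cap\{|w_\nu|<Kr\}$ while it remains in $\mathcal U$. In $\mathcal G$ we have $|\dot\varphi|\le K+1$. Hence $\dot w$, $\dot w_n$ and $u$ are also bounded there, independently of $\delta$.

Let $\mathcal G_0$ be the part of $\mathcal G$ where $r$, $|\varphi-\varphi_0|$ and $|w|$ are less than $\delta/2$. There is $t_0>0$ such that every solution from $\mathcal G_0$ stays in $\mathcal G$, with $w_n$ changing by less than $\delta/8$, until $t_0$ or an earlier collision. The states of $\mathcal G_0$ with $w_n<-\delta/4$ and $r<\delta t_0/8$ form a nonempty open set. Their solutions have $\dot r<-\delta/8$ and therefore collide. This proves (ii).

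\textit{Release from rest:} Let $\chi$ be the value of $N_{n\nu}/N_{\nu\nu}$ at $\varphi_0$, and put $h=w_n-\chi w_\nu$. By \eqref{eq:wnu} and \eqref{eq:wn}, the coefficient of $\dot\varphi$ in $\dot h$ is $O(\delta)$. In regulation $F=\gamma\kappa(0)Nn+O(\delta)$. Therefore in $\mathcal G$, for small $\delta$,
\[
\dot h=\gamma\kappa(0)\frac{\det M}{m}+O(\delta)\le-a<0 .
\]
With $K'=|\chi|K$ this gives $\dot r\le h(0)-at+K'r$. A solution from $\mathcal G_0$ that survives until $t_0$ must then satisfy
\[
0<r(0)+|h(0)|t_0-a\int_0^{t_0}t\exp(-K't)\,dt .
\]
This fails when $r(0)+|w(0)|$ is small enough. These states of $\mathcal G_0$ form an open set containing states with $w=\omega=0$. $\blacksquare$

\textit{Example 1:} Let $e=(0,0,1)^{T}$, $0<\varepsilon\le1/20$, and
\[
J=\begin{bmatrix}\varepsilon&0&0\\0&1&0\\0&0&1\end{bmatrix},\qquad
\hJ=\begin{bmatrix}\varepsilon&3\varepsilon&0\\3\varepsilon&1&0\\0&0&1\end{bmatrix}.
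\]
Both tensors are physical, and $|v^{T}\tJ v|\le3\sqrt\varepsilon\,v^{T}Jv$ for all $v$. Thus the moment of inertia about every axis is known to relative accuracy $3\sqrt\varepsilon$, and $\lambda_J=1-3\sqrt\varepsilon$ tends to one as $\varepsilon\to0$. Nevertheless $m=-(1+3\varepsilon)/2$ and $\det M=1-9\varepsilon>0$. In regulation, for all gains, the body is driven into the antipode from rest for an open set of attitudes.

\section{Pointing Direction and Angular Velocity Tracking}
The persistent model error is measured by
\[
b=\sup\Big(\|\tJ\|\big(|\omega_d|^2+|\dot\omega_d|\big)+|\widetilde c|\,|\omega_d|+|\widetilde\tau|\Big),
\]
where $\|\cdot\|$ is the spectral norm. In regulation $b=0$.

\textit{Proposition 2:} Fix the model, the reference and $\Lambda,\eta>0$. Assume one of the following:
\begin{enumerate}
\item[(a)] $\Gamma N+N^{T}\Gamma$ is positive definite, where $\Gamma=P+\lambda ee^{T}$ for some $\lambda>0$;
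\item[(b)] $e$ is a principal axis of both $J$ and $\hJ$.
\end{enumerate}
Then there are $\gamma_0,C,\alpha>0$ such that, for all $\gamma\ge\gamma_0$, every solution satisfies
\begin{multline}
\theta(t)+|w(t)|\le C\big(\theta(0)+|w(0)|\big)\exp(-\alpha t)\\
+Cb/\gamma
\label{eq:main}
\end{multline}
throughout its interval of existence.

\textit{Proof:} Here all constants, including those in $O(\cdot)$, are independent of the initial state and of the large gain $\gamma$. By \eqref{eq:wbound}, the vectors $w$, $z$ and $g$ are uniformly bounded after the time
\[
t_1=(k\gamma)^{-1}\log\max(1,|w(0)|).
\]
Until the last step we consider only $t\ge t_1$. Define
\[
U=1-\cos r+\gamma^{-1}x^{T}Lw .
\]
The singular part of $\dot y$ is normal to $x$, so $x^{T}\dot y=O(r)$. The derivative of $1-\cos r$ is $x^{T}w$, which cancels the corresponding term from \eqref{eq:w}. Using \eqref{eq:xy},
\begin{equation}
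\gamma\dot U=\gamma\kappa\sin r+(Pw)^{T}Lw+O(r).
\label{eq:U}
\end{equation}
We first show that, for some fixed $r_*\in(0,\pi/2]$, a solution cannot remain in $\{r\le r_*\}$ for longer than a fixed time.

\textit{Escape under (a):} Take $r_*=\pi/2$ and, for $\varepsilon>0$,
\[
W=\gamma U-\frac{\lambda z_e^2+\varepsilon|z|^2}{2\gamma}.
\]
Since $z_e=e^{T}Lw$, \eqref{eq:z} and \eqref{eq:U} give
\[
\dot W=\gamma\kappa\sin r+w^{T}\Gamma Lw+\varepsilon z^{T}(w-y)+O(r+\gamma^{-1}).
\]
The substitution $w=Nv$ shows that $w^{T}\Gamma Lw$ is positive definite. Also
\[
z^{T}(w-y)=(Lw-y)^{T}(w-y)\ge\kappa^2/2-C|w|^2 ,
\]
and $\kappa$ is bounded away from zero on $[0,r_*]$. Fixing $\varepsilon$ small and then taking $\gamma$ large yields $\dot W\ge k(1+\gamma r)$.

Now $\gamma W=\gamma^2(1-\cos r)+O(1+\gamma r)$. So for a suitable constant $C_0$, the function $Y=\gamma W+C_0$ satisfies
\[
1\le Y\le C(1+\gamma r)^2,\qquad \frac{d}{dt}\sqrt Y\ge k\gamma .
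\]
Since $\sqrt Y\le C\gamma$, the time is bounded as claimed.

\textit{Escape under (b):} There are independent vectors $l_1,l_2\perp e$ with $l_i^{T}N=\mu_il_i^{T}$ and $\mu_i>0$. Put
\[
X_i=\gamma l_i^{T}x,\qquad \zeta_i=l_i^{T}z+X_i,\qquad y_i=l_i^{T}y .
\]
The numbers $X_i$ and $y_i$ have the same sign. By \eqref{eq:xy} and \eqref{eq:z},
\begin{align*}
\gamma^{-1}\dot X_i&=\mu_i(\zeta_i-X_i+y_i)+O(r),\\
\gamma^{-1}\dot\zeta_i&=y_i+O(r+\gamma^{-1}).
\end{align*}
With $K=\max(1,1/\mu_1,1/\mu_2)$, define
\[
W_i=K|X_i|-|KX_i-\zeta_i| .
\]
Let $s,s'\in\{\pm1\}$ be the signs of $X_i$ and $KX_i-\zeta_i$. Either sign may be used at a zero, since a Lipschitz function has zero derivative almost everywhere on its zero set. Then
\[
\dot W_i=K(s-s')\dot X_i+s'\dot\zeta_i .
\]
If $s'=s$, the leading part of $\gamma^{-1}\dot W_i$ is $|y_i|$. If $s'=-s$, then $s\zeta_i\ge K|X_i|\ge|X_i|$, and the leading part is
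\[
2K\mu_i(s\zeta_i-|X_i|)+(2K\mu_i-1)|y_i|\ge|y_i| .
\]
Since $|y_1|+|y_2|\ge k\kappa$, we obtain
\[
\dot W_1+\dot W_2\ge\gamma\big(k\kappa-Cr-C/\gamma\big).
\]
For $r_*$ small and $\gamma$ large, this is at least a positive constant times $\gamma$ on $\{r\le r_*\}$. As $|W_i|\le|\zeta_i|\le C\gamma$, the time is again bounded.

\textit{Crossing the sphere:} On $r_*/2\le r\le3\pi/4$, \eqref{eq:U} gives $\dot U\ge k$ for large $\gamma$. Moreover $U=1-\cos r+O(1/\gamma)$. A solution with $r_*\le r<3\pi/4$ therefore cannot leave this band through $r=r_*/2$, and it reaches $r=3\pi/4$ within a fixed time. Let $t_2$ be the first time $t\ge t_1$ with $\theta\le\pi/4$, or the end of the solution if there is none. We have shown that $t_2\le t_1+C$.

\textit{Convergence:} Let $\sigma=w-y$ and $|\sigma|_J=(\sigma^{T}J\sigma)^{1/2}$. By \eqref{eq:w},
\begin{equation}
J\dot\sigma=-\gamma\hJ\sigma+J(N-I)\dot y+\hJ g .
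\label{eq:sigma}
\end{equation}
For $\theta\le\pi/2$ we have $k\theta\le\kappa\le C\theta$, $|\dot y|\le C|w|$ and $|g|\le C(b+|w|)$. For large $\gamma$ it follows that
\begin{align}
\dot\theta&\le-k\theta+C|\sigma|_J,\nonumber\\
\frac{d}{dt}|\sigma|_J&\le-k\gamma|\sigma|_J+C(b+\theta).\label{eq:fast}
\end{align}
Fix $B=(C+1)/k$ and put $E=\theta+B|\sigma|_J/\gamma$. For large $\gamma$,
\[
\dot E\le-\frac k2E+\frac{BCb}{\gamma}.
\]
Since $E(t_2)\le\pi/4+O(1/\gamma)$, the solution stays in $\{\theta<\pi/2\}$. Integrating this inequality and then \eqref{eq:fast} proves \eqref{eq:main} with initial time $t_2$, for any sufficiently small fixed $\alpha>0$.

If $\theta(0)\le\pi/4$ and $|w(0)|\le1$, then $t_2=0$ and the proof is complete. Otherwise $R=\max(1,|w(0)|)$ is at most $2(\theta(0)+|w(0)|)$. For large $\gamma$ we have $\exp(\alpha t_1)\le R$, and hence $\exp(\alpha t_2)\le CR$. With \eqref{eq:wbound} this gives $\theta+|w|\le CR\exp(-\alpha t)$ up to $t_2$. The estimate from $t_2$ extends it to \eqref{eq:main}. $\blacksquare$

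We say that the controller \emph{tracks at high gain} if there are $\gamma_0,C,\alpha>0$ such that, for each $\gamma\ge\gamma_0$, almost every solution exists for all $t\ge0$ and satisfies \eqref{eq:main}.

\textit{Corollary 1:} Fix the reference and $\Lambda,\eta>0$.
\begin{enumerate}
\item[(i)] Let $J=\operatorname{diag}(J_1,J_2,J_3)$, and let $e=(0,0,1)^{T}$ be a principal axis of $\hJ$. The controller tracks at high gain if and only if
\begin{equation}
(J_1+J_2)^2\,\hJ_{12}^{\,2}\le4J_1J_2\hJ_{11}\hJ_{22}.
\label{eq:test}
\end{equation}
\item[(ii)] If $J$ is axisymmetric about $e$, it tracks at high gain for every $\hJ$.
\item[(iii)] If $J\hJ+\hJ J$ is positive definite, it tracks at high gain for every $e$. If this matrix has a negative eigenvalue, then for a nonempty open set of axes an open set of initial states collides at every gain.
\item[(iv)] If $\|I-J^{-1}\hJ\|\le1$, it tracks at high gain for every $e$. The constant $1$ cannot be increased, even for physical tensors.
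\end{enumerate}

\textit{Proof:} Inequality \eqref{eq:test} is equivalent to $m\ge0$, so (i) follows from Propositions 1 and 2(b). Hypothesis (a) implies $m>0$, and so implies tracking at high gain. For (ii), take $\Gamma$ proportional to $J$.

For (iii), note that
\[
N+N^{T}=J^{-1}(J\hJ+\hJ J)J^{-1}.
\]
In the definite case take $\Gamma=I$. If instead $v^{T}Nv<0$ for some $v$, then $m<0$ for every $e\perp v$ and for all nearby axes.

For (iv), $|v-Nv|\le|v|$ gives $2v^{T}Nv\ge|Nv|^2$, so (iii) applies. Multiplying $\hJ$ in Example~1 by a small $a>0$ keeps $m$ negative, while $\|I-aN\|\to1$ as $a\to0$. $\blacksquare$

The strict form of the bound in (iv) is a standard assumption in robust computed-torque control \cite{Spong}. Here it is the exact tolerance in that norm.

\textit{Remark 1:} The failure has a simple remedy. Replace the second $\hJ$ in \eqref{eq:u} by a scalar $j>0$, and keep the feedforward term. Then \eqref{eq:w} and \eqref{eq:z} hold with $N=jJ^{-1}$ and with $jg$ on the left of \eqref{eq:g}. The proofs apply with $JN=jI$ in place of $\hJ$. As $N$ is now symmetric and positive definite, the modified law tracks at high gain for all $J$, $\hJ$ and $e$.

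\section{Other Error Functions}
We now keep \eqref{eq:u} and vary the error function. A \emph{profile} is a continuous function $\kappa$ on $[0,\pi]$, positive on $(0,\pi)$, such that $y=\kappa(r)n$ defines a $C^2$ function of $p\in\Sph\setminus\{-e\}$ and the slope
\[
\ell=\lim_{r\to0}\kappa(r)/r\in(0,\infty]
\]
exists. It is \emph{smooth} if $y$ is $C^2$ on all of $\Sph$. In that case $\ell<\infty$ and the control is defined everywhere. Lemma~1 holds for every profile, since it only uses the boundedness of $y$.

With an exact model, the surface $w=y$ is invariant and carries the motion $\dot r=\kappa(r)$. The time $\int_{r(0)}^{\pi/2}dr/\kappa$ is bounded as $r(0)\to0$ only if $\ell=\infty$. Uniform convergence therefore requires infinite slope.

\textit{Proposition 3:} Consider regulation.
\begin{enumerate}
\item[(i)] For every smooth profile and all $J,\hJ,e$, the equilibrium $(p,w)=(e,0)$ is almost globally asymptotically stable for all large $\gamma$.
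\item[(ii)] Let $M$ be Hurwitz. For each $\gamma>0$ there is $\ell_0<\infty$ with the following property. For every profile with $\ell>\ell_0$, all solutions with $r(0)+|z(0)|$ sufficiently small tend to the antipode, in finite or infinite time. If $\kappa(0)=0$, these include all solutions with $r(0)+|\omega(0)|$ sufficiently small.
\end{enumerate}

\textit{Proof:} In regulation $\hJ g=\tJ w\times w$, and the dynamics of $(p,w)$ are autonomous.

\textit{Smooth profiles:} This is a standard high-gain argument. Now $|\dot y|\le C|w|$ everywhere, and
\[
|\sigma^{T}\hJ g|=|y^{T}(\tJ w\times\sigma)|\le C|w||\sigma| .
\]
Let $V=\int_r^{\pi}\kappa+\frac12\sigma^{T}J\sigma$. By \eqref{eq:sigma}, for large $\gamma$,
\begin{align*}
\dot V&\le-|y|^2+C|y||\sigma|-(k\gamma-C)|\sigma|^2\\
&\le-\tfrac12\big(|y|^2+|\sigma|^2\big).
\end{align*}
The function $V$ is proper and has a strict minimum at $(e,0)$. So this equilibrium is asymptotically stable, and by LaSalle's principle every solution tends to $(e,0)$ or $(-e,0)$.

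The linearization at $(-e,0)$ is
\[
\dot x=Pw,\qquad L\dot w=\ell Pw-\gamma w+\gamma\ell x .
\]
A number $\mu\ne0$ is an eigenvalue exactly when
\[
\det\big(\mu I-\ell P+\gamma^{-1}(\mu^2L-\mu\ell P)\big)=0 .
\]
As $\gamma\to\infty$ this determinant tends to $\mu(\mu-\ell)^2$, locally uniformly. By Rouch\'e's theorem it has a root near $\ell>0$ for large $\gamma$. For a $C^1$ flow, the states converging to an equilibrium with an eigenvalue of positive real part form a null set, by the center-stable manifold theorem \cite{Shub}. This proves (i).

\textit{Steep profiles:} Fix $\gamma>0$ and set
\[
\xi=z+\gamma(N-I)M^{-1}x .
\]
By \eqref{eq:xy} and \eqref{eq:z}, the terms linear in $y$ cancel in $\dot\xi$, and
\begin{align*}
\dot x&=My+PNz+O(r|w|),\\
\dot\xi&=-\gamma Az+O(|w|^2+r|w|),\\
A&=\big(I-(N-I)M^{-1}P\big)N .
\end{align*}
For $v\perp e$ we have $Av=v$. Sylvester's determinant identity gives
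\[
\det A=\det N\,\det\big(I-(M-I)M^{-1}\big)=\frac{\det N}{\det M}>0 .
\]
Hence $A$ has the positive eigenvalues $1$, $1$, $\det N/\det M$.

Choose quadratic Lyapunov functions for $M$ and $-A$, and let $X$ and $\Xi$ be the corresponding norms of $x$ and $\xi$. For $r\le\pi/2$, $X$ is comparable to $r$. Using $y=\kappa x/|x|$ and $z=\xi+O(r)$,
\begin{align*}
\dot X&\le-k\kappa+C(\Xi+r+r|w|),\\
\dot\Xi&\le-k\Xi+C(r+|w|^2),\\
|w|&\le C(\kappa+\Xi+r),
\end{align*}
with $k,C$ independent of the profile. Let $V=X+B\Xi$.

If $\kappa(0)=0$, take $B=1+C/k$. Then
\[
\dot V\le-k(\kappa+\Xi)+C'r+C'(\kappa+\Xi+r)^2 ,
\]
where $C'$ is also independent of the profile. Put $\ell_0=\max(1,2C'/k)$. For $\ell>\ell_0$ and small $V$ we have $\kappa\ge\ell_0r$, and so
\[
\dot V\le-\frac k4(\kappa+\Xi)\le-\alpha V
\]
for some $\alpha>0$.

If $\kappa(0)>0$, then for small $X+\Xi$ we have $\dot X\le-k\kappa(0)/2$, and $\dot\Xi$ is bounded above. A small $B>0$ gives $\dot V\le-k\kappa(0)/4\le-\alpha V$ for small $V$.

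In both cases small sublevel sets of $V$ are forward invariant, and $V$ decays exponentially while the solution exists. A solution that ends in finite time has $r\to0$ by Lemma~1. The last assertion follows from $z=L\omega-y$. $\blacksquare$

\textit{Example 2:} Let $e=(0,0,1)^{T}$ and
\begin{align*}
J^{-1}&=I+a_1a_1^{T},&a_1&=(4,0,24)^{T},\\
\hJ&=4I+a_2a_2^{T},&a_2&=(1,1,-1)^{T}.
\end{align*}
The principal moments are $(1/593,1,1)$ and $(4,4,7)$, so both tensors are physical. Here
\[
M=\begin{bmatrix}-11&-79\\1&5\end{bmatrix}
\]
has trace $-6$ and determinant $24$, and is Hurwitz. For this body every smooth profile regulates almost globally at high gain, while every profile with infinite slope fails at every gain. At a fixed gain, smoothing the error vector does not help if its slope remains above $\ell_0$. Unlike Example~1, this example uses a grossly wrong estimate and a nonprincipal axis.

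\section{Conclusions}
The sign of $m$ decides, for all gains, whether the PDAV controller avoids its singularity from almost every initial state. For a common principal axis it also decides almost global tracking at high gain, through the test \eqref{eq:test}. Small relative inertia errors do not guarantee this test for slender bodies, whereas a scalar in place of the estimate in the feedback terms always restores tracking at high gain. One case remains open: if $m\ge0$ but neither hypothesis of Proposition~2 holds, almost every solution exists for all time, but its convergence is not proved here.

\renewcommand{\theequation}{A\arabic{equation}}
\setcounter{equation}{0}
\section*{Appendix}
Derivative of $p=Q^{T}Q_de$,
\begin{equation}
\dot p=-\omega\times p+(Q^{T}Q_d\omega_d)\times p=p\times w .
\end{equation}
Differentiating $e^{T}p=-\cos r$ gives $\dot r=w_n$. Using $p=-e\cos r+x\times e$,
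\begin{equation}
\dot x=e\times(p\times w)=(\cos r)Pw-w_e(\sin r)\nu .
\end{equation}
Comparison with $\dot x=(\cos r)\dot r\,n+(\sin r)\dot\varphi\,\nu$ gives \eqref{eq:polar} and \eqref{eq:xy}.

Derivative of the velocity error, from $\dot w=\dot\omega+d$, \eqref{eq:model} and \eqref{eq:u},
\begin{multline}
J\dot w=\hJ\big(\dot y-\gamma(w-y)\big)\\
+\tJ\omega\times\omega+\tJ d-\widetilde c\,\omega+\widetilde\tau .
\end{multline}
Multiplication by $\hJ^{-1}$ gives \eqref{eq:w}.

\end{document}
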